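# On certainty equivalence for a class of partially observed Markov decision processes: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu and Arapostathis state that, for finite partially observed Markov decision processes satisfying a mixing condition, a certainty equivalence policy driven by consistent parameter estimates is average-cost optimal. We show by a two-state example that this statement is false. Under the same hypotheses, we give short, self-contained proofs of their filter convergence theorem and of a formula for the cost of the policy. The formula shows that their policy is optimal if the optimality equation at the true parameter has only one concave solution, up to an additive constant. Uniqueness is not needed if the policy is modified to refresh its estimate only on a deterministic, infinite set of times of density zero.

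*Keywords:* Adaptive control; Partial observations; Certainty equivalence; Average cost

## 1. Introduction

A certainty equivalence controller acts as though its current estimate of an unknown parameter were exact. For a partially observable Markov decision process (POMDP), the estimate enters both the filter and the choice of action. Hsu and Arapostathis [1] study such a controller for finite models satisfying a mixing condition, with estimates that converge in probability. They assert that the estimated filter approaches the true one [1, Theorem 5.1] and, as their main result, that the controller attains the optimal long-run average cost [1, Theorem 5.2].

**The main result cannot be proved at its stated strength, because it is false.** Its proof relies on [1, Theorem 3.1(ii)–(iii)], according to which the normalized solution of the Hamilton–Jacobi–Bellman (HJB) equation is unique, and hence continuous in the parameter. In Theorem 5.3 below, all the hypotheses hold, while uniqueness, continuity and optimality all fail. We know of no earlier notice of this error.

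We prove the filter theorem in full, and we prove optimality under either of two corrections. The first keeps the policy of [1] and assumes, at the true parameter only, the continuity on which the original proof relies. The second adds no hypothesis on the model or the estimator, but refreshes the estimate with vanishing frequency.

The proofs are simpler than those in [1] in three respects. The two filters are compared over a single window of fixed length, which removes the Lipschitz estimate for matrix products and the block-by-block error decomposition. The cost is found by summing the HJB equation along the estimated filter, which removes the discrepancy function and its continuity. Finally, all the estimates needed for the HJB equation come from one inequality, so no existence theorem is imported.

The ingredients have precedents. Bounding relative values by concavity and a common tree of actions follows Platzman [2] and Hsu, Chuang and Arapostathis [3]; see also [4]. Deducing continuity from compactness and uniqueness is the argument of [1,5]. Our contraction lemma is a coordinate-free form of [1, Lemma 4.1], and belongs to the filter stability theory of [6,7]. Summing the optimality equation in adaptive control goes back to Mandl [8]. The cost of switching between equally good cycles, and infrequent updating as a remedy, are known for completely observed processes [9,10]. The closest analogue of our cost calculation is the regret analysis of Xiong, Chen, Gao and Zhou [11], which combines bounds on relative values and filter errors for a particular POMDP learning algorithm.

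Section 2 fixes the notation. Section 3 states the hypotheses, solves the HJB equation and defines the policy. Section 4 contains the contraction lemma, and Section 5 the convergence theorems and the counterexample.

## 2. The POMDP model

The state space $\mathcal S$, the observation space $\mathcal Y$ and the action space $\mathbb U$ are finite, and $N=|\mathcal S|$. The dynamics are given by the matrices

$$Q(y,u)_{ij}=\mathrm{Prob}(X_{t+1}=j,\ Y_{t+1}=y\mid X_t=i,\ U_t=u).$$

A policy is *admissible* if each $U_t$ is measurable with respect to $\mathcal F_t\triangleq\sigma(Y_1,\dots,Y_t)$. These $\sigma$-fields are finite, so no question of measurable selection arises.

Vectors are rows, inequalities between them are entrywise, and $\|\cdot\|$ is the $\ell^1$ norm. Let $\Delta$ be the set of probability vectors on $\mathcal S$, and write $\langle x\rangle\triangleq x/\|x\|$ for nonzero $x\geq0$. The conditional law $\Psi_t$ of $X_t$ given $\mathcal F_t$ starts from the initial law $\psi_0$, and Bayes' rule gives

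$$\Psi_{t+1}=\langle\Psi_tQ(Y_{t+1},U_t)\rangle,\qquad \mathbb P(Y_{t+1}=y\mid\mathcal F_t)=\|\Psi_tQ(y,U_t)\|.\tag{1}$$

### 2.1. Ergodic control

After a positive affine change, the running cost $c\colon\mathcal S\times\mathbb U\to\mathbb R$ takes values in $[0,1]$, and we assume this throughout. Put $\tilde c(x,u)\triangleq\sum_i x_i\,c(i,u)$. The average cost of a policy $\pi$ is

$$J(\psi_0,\pi)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E^\pi_{\psi_0}\bigl[\tilde c(\Psi_t,U_t)\bigr].$$

Its infimum over admissible policies is denoted by $\varrho^*$, and a policy attaining it is *average-cost optimal*. For the models considered here, Theorem 3.1 shows that $\varrho^*$ does not depend on $\psi_0$.

## 3. Adaptive control

From now on the matrices $Q_\theta$, and thus the optimal cost $\varrho^*_\theta$, depend on a parameter $\theta\in\boldsymbol\Theta$. The true value $\theta^*$ is unknown to the controller.

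### 3.1. Assumptions on the model

**Definition 3.1.** A nonnegative $N\times N$ matrix $A$ with no zero row is *$\varepsilon$-mixing* if its rows satisfy $A_{i\cdot}\geq\varepsilon A_{k\cdot}$ for all $i,k$. Equivalently,

$$pA\geq\varepsilon\,qA\qquad\text{for all }p,q\in\Delta.\tag{2}$$

**Assumption 3.1.** The set $\boldsymbol\Theta$ is compact in a Euclidean space, and $Q_\theta$ is continuous in $\theta$. There are $\varepsilon\in(0,1]$ and $\kappa\in\mathbb N$ such that, for every $\theta$:

(i) all row sums of all the matrices $Q_\theta(y,u)$ are at least $\varepsilon$;

(ii) for any sequence of observations and actions, $Q_\theta(y_1,u_0)\cdots Q_\theta(y_k,u_{k-1})$ is $\varepsilon$-mixing for some $k\in\{1,\dots,\kappa\}$.

This is implied by [1, Assumption 3.1], which asks in particular for Lipschitz continuity in $\theta$. Since (2) survives multiplication on the right by a nonnegative matrix, we may always take $k=\kappa$ in (ii).

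For $V\colon\Delta\to\mathbb R$, define

$$\mathcal T_\theta V(\psi)\triangleq\min_{u\in\mathbb U}\Bigl\{\tilde c(\psi,u)+\sum_{y\in\mathcal Y}\|\psi Q_\theta(y,u)\|\,V\bigl(\langle\psi Q_\theta(y,u)\rangle\bigr)\Bigr\}.$$

The HJB equation is

$$\varrho+V=\mathcal T_\theta V.\tag{3}$$

A real concave function on $\Delta$ is bounded: below by its least value at a vertex, and above by a supporting affine function at the barycenter. By a *solution at $\theta$* we mean a pair $(\varrho,V)$ satisfying (3), with $V$ concave and $\inf V=0$. The normalization in [1] differs by an additive constant, which has no effect on the minimizing actions.

**Theorem 3.1.** *Let Assumption 3.1 hold, and set $K\triangleq4\kappa/\varepsilon$.*

(i) *A solution exists at every $\theta$. Every solution satisfies $\varrho=\varrho^*_\theta$ and $0\leq V\leq K$.*

(ii) *The map $\theta\mapsto\varrho^*_\theta$ is continuous. If the solution at $\theta^*$ is unique, then for any choice of solutions $(\varrho^*_\theta,V_\theta)$, we have $V_\theta\to V_{\theta^*}$ uniformly as $\theta\to\theta^*$.*

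**Proof.** Let $\beta\in[\frac12,1]$, and consider more generally a concave $V$ with $\inf V=0$ and

$$\varrho+V=\mathcal T_\theta(\beta V).\tag{4}$$

The right side lies between $0$ and $1+\sup V$, so $0\leq\varrho\leq1$. Extend $V$ to nonnegative vectors by $V(x)=\|x\|V(\langle x\rangle)$ and $V(0)=0$. Concavity gives $V(x+z)\geq V(x)+V(z)\geq V(x)$, so the extension is concave and nondecreasing. Equation (4) becomes

$$\varrho\|x\|+V(x)=\min_u\Bigl\{\tilde c(x,u)+\beta\sum_yV\bigl(xQ_\theta(y,u)\bigr)\Bigr\}.$$

Fix $p,q\in\Delta$. Iterate this equation $\kappa$ times starting from $p$, choosing a minimizing action after each string of observations. Using the same actions starting from $q$, we get

$$r+V(p)=p\cdot g+\beta^\kappa\sum_{w\in\mathcal Y^\kappa}V(pM_w),\qquad r+V(q)\leq q\cdot g+\beta^\kappa\sum_{w\in\mathcal Y^\kappa}V(qM_w).$$

Here $r=\varrho\sum_{k=0}^{\kappa-1}\beta^k\leq\kappa$, the number $g_i\in[0,\kappa]$ is the expected discounted cost of these $\kappa$ steps from state $i$, and $M_w$ is the product of the transition matrices along $w$.

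By (2), each row of $M_w$ is at most $\varepsilon^{-1}pM_w$. Hence $qM_w\leq(1+\delta/\varepsilon)\,pM_w$, where $\delta=\|p-q\|$. Subtracting the two relations, and using monotonicity and homogeneity, we obtain

$$V(q)-V(p)\leq\kappa\delta+\frac\delta\varepsilon\,\beta^\kappa\sum_wV(pM_w)\leq\frac{2\kappa+V(p)}{\varepsilon}\,\|p-q\|.\tag{5}$$

Letting $V(p)$ tend to $\inf V=0$ gives $V\leq K$. Then (5) shows that $V$ is Lipschitz with constant $(2\kappa+K)/\varepsilon$. By the Arzelà–Ascoli theorem and the continuity of $(\theta,V)\mapsto\mathcal T_\theta V$, the quadruples $(\beta,\theta,\varrho,V)$ under consideration form a compact subset of $[\frac12,1]\times\boldsymbol\Theta\times[0,1]\times C(\Delta)$.

For $\beta<1$, the map $W\mapsto\mathcal T_\theta(\beta W)$ is a contraction of the closed set of nonnegative concave functions in $C(\Delta)$. Its fixed point $W$ yields (4), with $V=W-\min W$ and $\varrho=(1-\beta)\min W$. Any limit point as $\beta\uparrow1$ is a solution at $\theta$.

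For any solution and any admissible policy in the model $Q_\theta$, (1) and (3) give

$$\varrho+V(\Psi_t)\leq\tilde c(\Psi_t,U_t)+\mathbb E[V(\Psi_{t+1})\mid\mathcal F_t],$$

with equality for minimizing actions. Taking expectations and averaging over $t$ shows that $\varrho=\varrho^*_\theta$. This proves (i).

Part (ii) follows from compactness, since every limit point of solutions at $\theta_n\to\theta$ is a solution at $\theta$. □

### 3.2. The adaptive policy

The hypothesis on the estimates is that of [1].

**Assumption 3.2.** The estimates $\hat\Theta_t\in\boldsymbol\Theta$ are $\mathcal F_t$-measurable, and converge to $\theta^*$ in probability under every admissible policy.

A *schedule* is a deterministic sequence of integers $0\leq\tau(t)\leq t$ with $\tau(t)\to\infty$. At time $t$ the controller uses $\check\Theta_t\triangleq\hat\Theta_{\tau(t)}$, which also converges to $\theta^*$ in probability.

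For each $\theta$, choose any solution $(\varrho^*_\theta,V_\theta)$, and let $\pi^*(\psi,\theta)$ attain the minimum in $\mathcal T_\theta V_\theta(\psi)$. The adaptive policy $\hat\pi$ is defined by $\hat\Psi_0=\psi_0$ and

$$U_t=\pi^*(\hat\Psi_t,\check\Theta_t),\qquad\hat\Psi_{t+1}=\bigl\langle\hat\Psi_tQ_{\check\Theta_t}(Y_{t+1},U_t)\bigr\rangle.\tag{6}$$

The policy of [1] corresponds to $\tau(t)=\kappa\lfloor t/\kappa\rfloor$. Below, $\mathbb E$ denotes expectation under $\hat\pi$ in the true model, and $\Psi_t$ is the filter (1) with $Q=Q_{\theta^*}$.

## 4. Products of nonnegative matrices

We need one fact about products, which follows from a splitting argument of Doeblin type.

**Lemma 4.1.** *If $M$ is a product of $n$ matrices, each $\varepsilon$-mixing, then*

$$\|\langle pM\rangle-\langle qM\rangle\|\leq2(1-\varepsilon^2)^n\qquad\text{for all }p,q\in\Delta.$$

**Proof.** For a nonnegative matrix $B$ with no zero row, let $D(B)$ be the diameter of $\{\langle xB\rangle:x\geq0,\ x\neq0\}$. Since $D(I)\leq2$, it suffices to prove that $D(AB)\leq(1-\varepsilon^2)D(B)$ whenever $A$ is $\varepsilon$-mixing.

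Let $p,q\in\Delta$. By (2), $pA=\varepsilon qA+x$ with $x\geq0$. If $x=0$, then $\langle pAB\rangle=\langle qAB\rangle$. Otherwise

$$\langle pAB\rangle=\lambda\langle qAB\rangle+(1-\lambda)\langle xB\rangle,\qquad\lambda=\frac{\varepsilon\|qAB\|}{\|pAB\|}\in[\varepsilon^2,1],$$

where the lower bound on $\lambda$ comes from $qA\geq\varepsilon pA$. Therefore

$$\|\langle pAB\rangle-\langle qAB\rangle\|=(1-\lambda)\,\|\langle xB\rangle-\langle(qA)B\rangle\|\leq(1-\varepsilon^2)D(B).\qquad\square$$

## 5. Main results

The first result contains [1, Theorem 5.1].

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for every schedule and every $\psi_0\in\Delta$,*

$$\lim_{t\to\infty}\mathbb E\|\Psi_t-\hat\Psi_t\|=0.$$

**Proof.** Fix $n$ and put $m=n\kappa$. For $t\geq m$, form the products, in increasing order of time,

$$M_t=\prod_{s=t-m}^{t-1}Q_{\theta^*}(Y_{s+1},U_s),\qquad\hat M_t=\prod_{s=t-m}^{t-1}Q_{\check\Theta_s}(Y_{s+1},U_s).$$

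Then $\Psi_t=\langle\Psi_{t-m}M_t\rangle$ and $\hat\Psi_t=\langle\hat\Psi_{t-m}\hat M_t\rangle$. Lemma 4.1, applied to $M_t$, gives

$$\|\Psi_t-\hat\Psi_t\|\leq2(1-\varepsilon^2)^n+\bigl\|\langle\hat\Psi_{t-m}M_t\rangle-\langle\hat\Psi_{t-m}\hat M_t\rangle\bigr\|.$$

Since $m$ is fixed, $M_t-\hat M_t\to0$ in probability. Both normalizing constants in the last term are at least $\varepsilon^m$. That term therefore tends to zero in probability and, being bounded, in mean. Let $t\to\infty$ and then $n\to\infty$. □

The next result is the corrected form of [1, Theorem 5.2].

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, for every schedule and every $\psi_0\in\Delta$,*

$$J(\psi_0,\hat\pi)=\varrho^*_{\theta^*}+\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb E\bigl[V_{\check\Theta_t}(\hat\Psi_t)-V_{\check\Theta_{t-1}}(\hat\Psi_t)\bigr].\tag{7}$$

*In particular, $\hat\pi$ is average-cost optimal if either of the following holds:*

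(a) *$V_\theta\to V_{\theta^*}$ uniformly as $\theta\to\theta^*$, which is the case whenever the solution at $\theta^*$ is unique;*

(b) *the set $\{t\geq1:\tau(t)\neq\tau(t-1)\}$ has density zero, as it does for $\tau(t)=\lfloor\sqrt t\rfloor^2$.*

**Proof.** Write $W_t=V_{\check\Theta_t}$ and $v_t(y)=W_t\bigl(\langle\hat\Psi_tQ_{\check\Theta_t}(y,U_t)\rangle\bigr)\in[0,K]$. The choice of $U_t$ and equation (1) give, respectively,

$$\varrho^*_{\check\Theta_t}+W_t(\hat\Psi_t)-\tilde c(\hat\Psi_t,U_t)=\sum_y\|\hat\Psi_tQ_{\check\Theta_t}(y,U_t)\|\,v_t(y),$$

$$\mathbb E\bigl[W_t(\hat\Psi_{t+1})\mid\mathcal F_t\bigr]=\sum_y\|\Psi_tQ_{\theta^*}(y,U_t)\|\,v_t(y).$$

By Theorem 5.1 and the continuity of $Q_\theta$, the difference of the right sides tends to zero in mean. So do $\tilde c(\hat\Psi_t,U_t)-\tilde c(\Psi_t,U_t)$ and, by Theorem 3.1(ii), $\varrho^*_{\check\Theta_t}-\varrho^*_{\theta^*}$. Hence

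$$\mathbb E\bigl[\tilde c(\Psi_t,U_t)\bigr]=\varrho^*_{\theta^*}+\mathbb E\bigl[W_t(\hat\Psi_t)-W_t(\hat\Psi_{t+1})\bigr]+o(1).$$

Average over $0\leq t<T$ and group the terms that have the same argument. This gives (7), because the boundary term $W_0(\hat\Psi_0)-W_T(\hat\Psi_T)$ is bounded.

Under (a), the summands in (7) tend to zero by bounded convergence. Under (b), they are bounded and vanish outside a set of density zero. □

**Remark 5.1.** Condition (a) is implied by the joint continuity asserted in [1, Theorem 3.1(iii)], which the proof of [1, Theorem 5.2] invokes in its first line. Thus Theorem 5.2(a) covers, for the same policy, every case in which that proof applies.

We now show that the last term in (7) can be positive. Let $\mathcal S=\mathcal Y=\mathbb U=\{-1,1\}$ and $\boldsymbol\Theta=[-\frac12,\frac12]$, and set

$$Q_\theta(y,u)_{ij}=\frac{1+\theta y}{2}\cdot\frac{2+j(u+\theta)}{4},\qquad c(i,u)=\frac{1-iu}{2}.\tag{8}$$

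The state tends to copy the last action, and the controller pays when its action differs from the state. The matrices are positive and polynomial in $\theta$, with identical rows whose sums are at least $\frac14$. Hence both Assumption 3.1 and [1, Assumption 3.1] hold with $\varepsilon=\frac14$ and any $\kappa\geq1$.

**Theorem 5.3.** *Consider the model (8), with $\tau(t)=\kappa\lfloor t/\kappa\rfloor$ for any fixed $\kappa\geq1$. There are $\mathcal F_t$-measurable estimates that converge almost surely to the true parameter, for every parameter and every admissible policy, and have the following property. When $\theta^*=0$,*

$$\varrho^*_0=\frac14\qquad\text{and}\qquad J(\psi_0,\hat\pi)=\frac14+\frac1{4\kappa},$$

*for every $\psi_0$ and every choice of the solutions $V_\theta$ and minimizers $\pi^*$.*

**Proof.** We first solve the HJB equation. Identify $\psi\in\Delta$ with its mean $z=\psi(1)-\psi(-1)$. After action $u$, the filter with parameter $\theta$ moves to $z_u=(u+\theta)/2$, whatever the prior and the observation. Given any $V$, define $a$ and $d$ by $V(z_u)=a-du/2$ for $u=\pm1$. Then (3) reads

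$$\varrho+V(z)=\min_{u=\pm1}\Bigl\{a+\tfrac12-\tfrac12u(z+d)\Bigr\}=a+\tfrac12-\tfrac12|z+d|.\tag{9}$$

Let $P$ be the nearest-point projection of $\mathbb R$ onto $[-\frac12,\frac12]$. Subtracting (9) at $z_1$ from (9) at $z_{-1}$ gives

$$d=\tfrac12\bigl(|z_1+d|-|z_{-1}+d|\bigr)=P(d+\theta/2).$$

For $\theta\neq0$, this forces $d=\frac12\operatorname{sgn}\theta$. Consequently, for every solution,

$$\pi^*(z,\theta)=\operatorname{sgn}(2z+\operatorname{sgn}\theta)\qquad\text{if }\theta\neq0\text{ and }2z+\operatorname{sgn}\theta\neq0.\tag{10}$$

For $\theta=0$ and any $|d|\leq\frac12$, the concave function $V(z)=-\frac12|z+d|$ satisfies (9) with $a=-\frac14$ and $\varrho=\frac14$. Thus $\varrho^*_0=\frac14$ by Theorem 3.1.

Next we construct the estimates. Under every policy the observations are independent and identically distributed, with mean $\theta^*$. Let $\bar Y_t$ be the average of $Y_1,\dots,Y_t$, and let $s_t=(-1)^{\lfloor t/(2\kappa)\rfloor}$. Set $\hat\Theta_0=0$ and, for $t\geq1$,

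$$\hat\Theta_t=\begin{cases}P(\bar Y_t)&\text{if }|\bar Y_t|>t^{-1/4},\\[2pt] s_t/(2t)&\text{otherwise.}\end{cases}$$

Since $|\hat\Theta_t-P(\bar Y_t)|\leq t^{-1/4}+1/(2t)$, the strong law of large numbers gives $\hat\Theta_t\to\theta^*$ almost surely.

Now let $\theta^*=0$. Hoeffding's inequality gives $\mathbb P(|\bar Y_t|>t^{-1/4})\leq2e^{-\sqrt t/2}$, which is summable. Since $s_{\tau(t)}=s_t$, the Borel–Cantelli lemma shows that, almost surely, $\operatorname{sgn}\check\Theta_t=s_t$ for all large $t$. The mean of $\hat\Psi_t$ is $(U_{t-1}+\check\Theta_{t-1})/2$, so for all large $t$, (10) yields

$$U_t=\operatorname{sgn}\bigl(U_{t-1}+\check\Theta_{t-1}+s_t\bigr).$$

As $0<|\check\Theta_{t-1}|\leq\frac12$, the argument is nonzero, and $U_t$ is the majority sign among $U_{t-1}$, $s_{t-1}$ and $s_t$.

If $s_t=s_{t-1}$, it follows that $U_t=s_{t-1}$. If $s_t\neq s_{t-1}$, then $s_{t-2}=s_{t-1}$, so $U_{t-1}=s_{t-1}$ by the previous case, and again $U_t=s_{t-1}$. Hence the action eventually changes exactly once every $2\kappa$ steps.

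The true filter has mean $U_{t-1}/2$. Therefore $\tilde c(\Psi_t,U_t)$ equals $\frac14$ when $U_t=U_{t-1}$, and $\frac34$ otherwise. Its time average converges almost surely to $\frac14+\frac1{4\kappa}$, and bounded convergence completes the proof. □

**Remark 5.2.** For the functions found above, (9) gives $V(-1)-V(1)=d$. This difference can take any value in $[-\frac12,\frac12]$ at $\theta=0$, and must equal $\frac12\operatorname{sgn}\theta$ elsewhere. So the solution at $0$ is not unique, and no choice of solutions is continuous there, contrary to [1, Theorem 3.1(ii)–(iii)]. In [1] the uniqueness claim is attributed to [3, Theorem 11]. Our objection concerns the claim as it appears in [1].

## 6. Conclusion

Mixing and consistent estimation suffice for convergence of the adaptive filter, but not for optimality of the policy in [1]. Arbitrarily small changes in the estimate can move the controller between two equally good regimes, at a fixed cost for each move. Formula (7) accounts exactly for this loss, which vanishes if the HJB solution at the true parameter is unique or if the updates have density zero. It would be useful to know which standard estimators avoid the loss without either condition.
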